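\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{fact}{Fact}

\newcommand{\NP}{\mathbb{NP}}
\newcommand{\pmtn}{\textit{pmtn}}
\newcommand{\WFT}{P|\pmtn,r_j|\sum w_jF_j}
\newcommand{\NHS}{\textsc{Nested Hitting Set}}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\lo}{\textit{lo}}
\newcommand{\hi}{\textit{hi}}
\newcommand{\gain}{\textit{gain}}

\title{Inapproximability of Preemptive Weighted Flow-Time\\ Scheduling for Parallel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the problem $\WFT$, we schedule $N$ jobs with release times on identical machines, allowing preemption and migration, and minimize the total weighted flow time. For one machine there is a polynomial-time approximation scheme. We prove that when the number of machines is part of the input, the problem is $\NP$-hard to approximate within any constant factor, even if all numbers are written in unary. Moreover, for some constant $c>0$, no polynomial-time algorithm achieves ratio $c\log\log N$, unless all of $\NP$ can be solved in quasi-polynomial time. The same bounds hold for the unweighted total tardiness problem $P|\pmtn,r_j|\sum T_j$.
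\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the following scheduling problem. An instance specifies a number $m$ of identical machines and $N$ jobs. Job $j$ has a release time $r_j\ge 0$, a processing time (or length) $p_j\ge 1$ and a weight $w_j\ge 1$, all integers. A job may be interrupted at any moment and resumed, at no cost, on any machine. It cannot run before its release time or on two machines at once, and a machine executes at most one job at a time. If $j$ completes at time $C_j$, its flow time is $F_j=C_j-r_j$. The \emph{cost} of a schedule is $\sum w_jF_j$, and we want to minimize it.

The three-field name of this problem is $\WFT$. Solving it exactly is hard already for unit weights. \citet{DLY90} proved $\NP$-hardness for two machines, and \citet{BCDP15} proved strong $\NP$-hardness for arbitrary $m$, replacing an incorrect argument of \citet{BBCDKS07}. The objective $\sum w_jC_j$ has the same optimal schedules and admits a polynomial-time approximation scheme \citep{A99}, but its guarantee does not carry over to flow time.

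On one machine, the approximability of weighted flow time is settled. The $O(\log\log P)$ ratio of \citet{BP14}, where $P$ is the ratio between the largest and the smallest length, was improved to a constant by \citet{BGK18} and \citet{FKL19}, and then to an approximation scheme by \citet{ARW23}. On parallel machines, a constant ratio is known for arbitrary non-decreasing cost functions, provided that all jobs are released together \citep{BB21}. This raises the question whether $\WFT$ has a constant-ratio algorithm as well.

The super-constant lower bounds for flow time on identical machines that we know of apply to other models. They concern online algorithms \citep{LR07,CKZ01}, non-preemptive schedules \citep{KTW99,LR07}, or preemptive schedules that keep each job on one machine \citep{GK07,GKM08}. Migration is a real obstacle to a hardness proof. The wrap-around rule of \citet{M59} fills the machines evenly whether or not the jobs can be partitioned evenly, and this is exactly the flaw that \citet{BCDP15} found in the earlier reduction from \textsc{3-Partition}.

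We show that the answer to the question is negative.

\begin{theorem}\label{thm:main}
Consider $\WFT$, with $m$ part of the input and all numbers encoded in unary.
\begin{description}
\item[(a)] For every constant $\rho\ge1$, approximating the optimum within factor $\rho$ is $\NP$-hard.
\item[(b)] There is a constant $c>0$ such that no polynomial-time algorithm has approximation ratio $c\log\log N$ for all large $N$, unless $\NP\subseteq\mathrm{DTIME}\big(2^{(\log n)^{O(1)}}\big)$.
\end{description}
\end{theorem}

In Section~\ref{sec:cover} we prove that a restricted hitting set problem is hard to approximate. That proof combines the multilayered construction of \citet{DGKR05} with a covering gadget in the style of \citet{LY94} and \citet{F98}. The restriction has the same shape as the families of rectangles that \citet{PT13} use in their lower bounds for $\varepsilon$-nets.

In Section~\ref{sec:sched} we reduce this problem to scheduling. We borrow three devices from \citet{BCDP15}: staircases of unit jobs, long jobs that fill the remaining space, and corks that impose deadlines. The new ingredient is a job with \emph{two} staircases. Postponing this job has an almost fixed price, and it allows work to be moved between many pairs of machines at once. The amounts moved have very different magnitudes, so the pairs do not interfere with each other.

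\section{Hardness of a Hitting Set Problem}
\label{sec:cover}

An instance of $\NHS$ of depth $D$ has a set $V$ of $M\ge2$ \emph{items}. For each \emph{level} $d=1,\dots,D$ it specifies two partitions of $V$, one into \emph{groups} and one into \emph{blocks}. We write $G_d(x)$ and $B_d(x)$ for the group and the block of level $d$ that contain item $x$. The partitions are nested in opposite directions:
\[
G_1(x)\supseteq G_2(x)\supseteq\dots\supseteq G_D(x),
\qquad
B_1(x)\subseteq B_2(x)\subseteq\dots\subseteq B_D(x).
\]
Groups or blocks of different levels count as different objects even when they are equal as sets. For some pairs $(G,B)$, consisting of a group and a block of the same level, the instance specifies one non-empty set $R(G,B)\subseteq G\cap B$, called a \emph{request} of that level. Thus an item belongs to at most one request of each level. A \emph{hitting set} is a set of items that intersects all requests. We denote its minimum size by $\tau$; clearly $\tau\le M$.

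We reduce from 3SAT-5. A formula of this type has $n$ variables, each clause has literals of exactly three distinct variables, and each variable occurs in exactly five clauses. Let $E$ be the set of the $5n$ pairs $(u,v)$ such that variable $v$ occurs in clause $u$.

In the \emph{$t$-fold game} we draw $(u_1,v_1),\dots,(u_t,v_t)$ from $E$, uniformly and independently. One player sees $u_1,\dots,u_t$ and gives, for each $u_s$, one of its seven satisfying assignments. The other player sees $v_1,\dots,v_t$ and gives a truth value for each $v_s$. They win if, for every $s$, their $s$-th answers give $v_s$ the same value. We use the following consequence of the PCP theorem and of the parallel repetition theorem of \citet{R98}; see \citet[Section~2]{F98}.

\begin{fact}
There is a constant $\gamma\in(0,1)$ such that it is $\NP$-hard to distinguish satisfiable 3SAT-5 formulas from those for which, for every $t\ge1$, all strategies win the $t$-fold game with probability at most $\gamma^t$.
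\end{fact}

Formulas of the second kind will be called \emph{far from satisfiable}. We fix an integer $g\ge1$ with $\sum_{t\ge g}\gamma^t\le 1/8$.

The reduction has an integer parameter $L\ge1$, and we put $K=140^L$. It needs a small family of maps, which is a hitting set for combinatorial rectangles in the sense of \citet{LLSZ97}. A greedy construction is enough here.

\begin{lemma}\label{lem:maps}
Let $\Pi$ and $\Sigma$ be non-empty sets with $|\Pi|\cdot|\Sigma|\le 35^L$. In time $2^{O(K)}$ one can compute maps $\phi_1,\dots,\phi_K:\Sigma\to\Pi$ with the following property. Suppose that sets $\Gamma_p\subseteq\Sigma$, for $p\in\Pi$, have average size at most $L$, and that no $b\in\Sigma$ belongs to $\Gamma_p$ for more than half of all $p$. Then there is $\kappa$ such that $b\notin\Gamma_{\phi_\kappa(b)}$ for all $b\in\Sigma$.
\end{lemma}

\begin{proof}
Fix such a system of sets, and let $f_b\le 1/2$ be the fraction of indices $p$ with $b\in\Gamma_p$. Then $\sum_b f_b\le L$. Say that a map $\phi$ \emph{avoids} the system if $b\notin\Gamma_{\phi(b)}$ for all $b$. Since $1-f\ge 4^{-f}$ for $0\le f\le 1/2$, a uniformly random map avoids the system with probability $\prod_b(1-f_b)\ge 4^{-L}$.

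Hence, for any collection of such systems, some map avoids at least a $4^{-L}$ fraction of them. There are at most $2^{35^L}$ systems and at most $2^{35^L}$ maps, so we can find this map by exhaustive search. We do so $K=4^L35^L$ times, each time for the systems not yet avoided. The number of remaining systems is then at most $2^{35^L}e^{-35^L}<1$.
\end{proof}

Now fix a 3SAT-5 formula. A \emph{path} is a sequence $p=((u_1,v_1),\dots,(u_L,v_L))\in E^L$. A \emph{label} of $p$ is a sequence $a=(a_1,\dots,a_L)$, where $a_s$ is a satisfying assignment of clause $u_s$. For each \emph{layer} $i=1,\dots,L$, the \emph{view} of $p$ in layer $i$ is
\[
z_i(p)=(u_1,\dots,u_i,\,v_{i+1},\dots,v_L).
\]
A label of this view consists of a satisfying assignment for each of its first $i$ entries and a truth value for each of the others. A label $a$ of $p$ induces a label $\pi_i(p,a)$ of $z_i(p)$: we keep $a_1,\dots,a_i$, and for $s>i$ we take the value that $a_s$ gives to $v_s$.

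For a view $z$ in layer $i$, let $\Pi_z$ be the set of paths with this view and let $\Sigma_z$ be the set of its labels. Then $|\Pi_z|=3^i5^{L-i}$ and $|\Sigma_z|=7^i2^{L-i}$, so Lemma~\ref{lem:maps} gives maps $\phi^z_1,\dots,\phi^z_K:\Sigma_z\to\Pi_z$.

Our instance has depth $D=LK$. We write each level as $d=(i-1)K+\kappa$, with $1\le i\le L$ and $1\le\kappa\le K$.
\begin{description}
\item[Items:] All pairs $(p,a)$, where $p$ is a path and $a$ is a label of $p$. Thus $M=(35n)^L$.
\item[Groups and blocks:] At level $d$, two items are in the same group if their paths have the same $(u_1,\dots,u_i)$. They are in the same block if their paths have the same $(v_{i+1},\dots,v_L)$. These partitions are nested as required.
\item[Requests:] A group $G$ and a block $B$ of level $d$ together determine a view $z$ in layer $i$. We let
\[
R(G,B)=\big\{(p,a)\;:\;p\in\Pi_z \text{ and } \phi^z_\kappa(\pi_i(p,a))=p\big\}.
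\]
\end{description}
A clause can be satisfied whatever value one of its variables has. So every label of $z$ is induced by some label of every path in $\Pi_z$, and the requests are non-empty. The construction takes time $(DM)^{O(D)}$.

\begin{theorem}\label{thm:cover}
Let $\tau_0=(5n)^L$. If the formula is satisfiable, then the instance above has $\tau\le\tau_0$. If it is far from satisfiable, then $\tau\ge \tau_0L/(8g)$.
\end{theorem}

\begin{proof}
Given a satisfying assignment, choose for each path the label obtained from this assignment. This selects $\tau_0$ items. For any view $z$, the selected labels of all paths in $\Pi_z$ induce the same label $b$ of $z$. The request given by $z$ and $\kappa$ therefore contains the selected item of the path $\phi_\kappa^z(b)$.

Suppose now that the formula is far from satisfiable, and let $Y$ be a hitting set. Let $y(p)$ be the number of items in $Y$ with path $p$, and let $\bar y=|Y|/\tau_0$ be its average over all paths. We need to show that $\bar y\ge L/(8g)$, so we may assume that $\bar y\le L/2$.

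Call a view $z$ \emph{light} if the average of $y(p)$ over $\Pi_z$ is at most $L$. In each layer the sets $\Pi_z$ partition the paths into parts of equal size, so at least half of the views of the layer are light. For a light view $z$ in layer $i$ and for $p\in\Pi_z$, put
\[
\Gamma_p=\{\pi_i(p,a):(p,a)\in Y\}.
\]
Since $Y$ meets all $K$ requests given by $z$, for every $\kappa$ there is $b$ with $b\in\Gamma_{\phi^z_\kappa(b)}$. By Lemma~\ref{lem:maps}, some label $\ell(z)$ belongs to $\Gamma_p$ for more than half of the paths $p\in\Pi_z$. For the other views we choose $\ell(z)$ arbitrarily.

Say that an item $(p,a)$ \emph{agrees} with layer $i$ if $\pi_i(p,a)=\ell(z_i(p))$. Let $\mu(p)$ be the number of layers with which at least one item $(p,a)\in Y$ agrees. By the choice of $\ell$, for a uniformly random path $p$ we have
\begin{equation}\label{eq:mu}
\mathbb{E}[\mu(p)]\ge L/4.
\end{equation}

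Call two layers $i<j$ \emph{consistent} for $p$ if some item with path $p$ agrees with both. We claim that this happens with probability at most $\gamma^{j-i}$. Indeed, fix the pairs $(u_s,v_s)$ for all $s\le i$ and all $s>j$. Then $\ell(z_j(p))$ depends only on $u_{i+1},\dots,u_j$, while $\ell(z_i(p))$ depends only on $v_{i+1},\dots,v_j$. Coordinates $i+1,\dots,j$ of these two labels thus define strategies in the $(j-i)$-fold game. These strategies win whenever $i$ and $j$ are consistent, which proves the claim. If $\nu(p)$ is the number of consistent pairs with $j-i\ge g$, we obtain
\begin{equation}\label{eq:nu}
\mathbb{E}[\nu(p)]\le L\sum_{t\ge g}\gamma^t\le L/8.
\end{equation}

Finally, assign each of the layers counted by $\mu(p)$ to one item $(p,a)\in Y$ that agrees with it. An item that receives layers $i_1<\dots<i_t$ gives at least $t-g$ pairs counted by $\nu(p)$, namely the pairs $(i_s,i_{s+g})$. Different items give different pairs. Hence $\mu(p)\le g\,y(p)+\nu(p)$. Taking expectations and using \eqref{eq:mu} and \eqref{eq:nu}, we get $g\bar y\ge L/8$.
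\end{proof}

\section{Proof of Inapproximability}
\label{sec:sched}

Fix any instance of $\NHS$ with $M$ items and depth $D$. We convert it into an instance of $\WFT$ whose optimum is essentially proportional to $\tau$. Groups will correspond to ranges of machines, and blocks to intervals of time.

The groups form a forest, in which $G_d(x)$ is the parent of $G_{d+1}(x)$. Traverse this forest depth-first, and number consecutively, starting from $1$, the events of entering and leaving a group. Let $\lo(G)$ and $\hi(G)$ be the two numbers given to $G$. We create one machine for each number, and say that machines $\lo(G)$ and $\hi(G)$ have the level of $G$. The number $m$ of machines satisfies $2D\le m\le 2DM$. The intervals $[\lo(G),\hi(G)]$ of different groups of one level are disjoint, and the interval of a child lies strictly inside that of its parent.

The parameters of the construction are
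\begin{align*}
A&=2mM, & Q&=A^2, & Z&=4Q^{D+3}(M+1)^D,\\
s_d&=Z(M+1)^{d-1}, & \lambda&=Z(M+1)^D, & U&=AQ^{D+1}\lambda .
\end{align*}
Summing a geometric series gives
\begin{equation}\label{eq:scales}
M(s_1+\dots+s_{d-1})=s_d-Z\quad(1\le d\le D),
\qquad
s_1+\dots+s_D<\lambda/M .
\end{equation}

We divide time into intervals called \emph{slots}. Each slot has an integer length and a \emph{width} between $0$ and $m$, which is the number of machines meant to be available to the long jobs. The \emph{segment} of an item $x$ consists of the following slots, in this order:
\begin{itemize}
\item for each level $d$ at which $x$ belongs to a request, an \emph{early step} of length $s_d$ and width $\lo(G_d(x))$;
\item the \emph{gate} of $x$, of length $\lambda$ and width $0$;
\item for each level $d$ at which $x$ belongs to a request, a \emph{late step} of length $s_d$ and width $\hi(G_d(x))$.
\end{itemize}
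The early steps and the late steps, each listed by increasing level, are the two staircases of $x$.

Since the blocks are nested, we can order the items so that every block is consecutive. We lay out the segments in this order, starting at time $0$, and insert slots of width $0$, called \emph{corks}, as follows. Right after the segment of $x$ comes the cork of $x$, which has length $Q\lambda$ and is said to have level $0$. Then, for $d=1,\dots,D$ in turn, if $x$ is the last item of $B_d(x)$, we add the cork of $B_d(x)$, which has level $d$ and length $Q^{d+1}\lambda$. Let $T$ be the end of the last slot.

The \emph{span} of a block runs from the start of its first segment to the start of its cork. The spans of the blocks of level $d$ are disjoint, and they contain only segments and corks of levels below $d$. A segment is shorter than $3\lambda$, and there are at most $M$ corks of each level. So, for $1\le d\le D+1$, all segments and all corks of levels below $d$ have total length at most
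\begin{equation}\label{eq:spans}
M\lambda\,(3+Q+\dots+Q^d)\le 2MQ^d\lambda .
\end{equation}

For a step $I$ of width $k$, let $f(I)=k-1$ if $I$ is early, and $f(I)=k$ if $I$ is late. There are three types of jobs.
\begin{description}
\item[S-jobs:] For each slot $[t,t')$ of width $k$, we release $m-k$ jobs of length $1$ and weight $1$ at each of the times $t,t+1,\dots,t'-1$.
\item[X-jobs:] For each item $x$ there is a job $X_x$ of weight $AQ^{D+1}=U/\lambda$, released at the start of the segment of $x$. Its length is the total length of the early steps of $x$.
\item[F-jobs:] For each level $d$, each machine $k$ of level $d$ and each block $B$ of level $d$, there is a job $F_{k,B}$ of weight $Q^{D+1-d}$, released at the start of the span of $B$. Its \emph{base length} is the total length of the steps $I$ in this span that have $f(I)\ge k$. Its length equals its base length, with the following exceptions. For each request $R(G,B)$ of level $d$, job $F_{\lo(G),B}$ is longer by $s_d$, and job $F_{\hi(G),B}$ is shorter by $s_d$.
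\end{description}
No length is negative, because any item of $R(G,B)$ has a late step that contributes $s_d$ to the base length of $F_{\hi(G),B}$. Jobs of length $0$ are left out of the instance; in the proofs we regard them as completed at their release times. By the cork of $X_x$ or of $F_{k,B}$ we mean the cork of $x$ or of $B$, respectively.

The number of jobs and all the numerical data are at most $(DM)^{O(D)}$. The instance can therefore be written down, in unary, in time $(DM)^{O(D)}$.

\begin{theorem}\label{thm:red}
The minimum cost $\OPT$ of a schedule for the instance constructed above satisfies
\[
\tau U\le\OPT\le(\tau+4)U .
\]
\end{theorem}

We first turn a hitting set into a schedule, and then a schedule into a hitting set.

\medskip\noindent
\emph{(Upper bound.)} We start from a \emph{base pattern}. In a slot of width $k$, machines $k+1,\dots,m$ execute the S-jobs as soon as they are released. In a step $I$ of item $x$, each machine $k\le f(I)$ executes the job $F_{k,B}$ whose block $B$ contains $x$. This leaves one free machine in each early step of $x$, and that machine executes $X_x$. In this pattern every S-job and X-job is fully processed, and every F-job receives its base length.

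Let $Y$ be a hitting set of size $\tau$. For each request $R(G,B)$, say of level $d$, pick an item $x\in Y\cap R(G,B)$ and make the following exchange, shown in Figure~\ref{fig:exchange}. In the early step of $x$ of level $d$, machine $\lo(G)$ executes $F_{\lo(G),B}$ instead of $X_x$. In the late step of $x$ of level $d$, machine $\hi(G)$ executes $X_x$ instead of $F_{\hi(G),B}$. Different requests use different steps. After all exchanges every job receives exactly its length, and we have a feasible schedule.

\begin{figure}[ht]
\centering
\begin{tabular}{c|cc|c|cc|c}
machine & \multicolumn{2}{c|}{early} & gate & \multicolumn{2}{c|}{late} & cork\\ \hline
1 & X & F & $\cdot$ & F & F & $\cdot$\\
2 & $\cdot$ & F & $\cdot$ & F & F & $\cdot$\\
3 & $\cdot$ & F & $\cdot$ & F & F & $\cdot$\\
4 & $\cdot$ & \textbf{X} & $\cdot$ & F & F & $\cdot$\\
5 & $\cdot$ & $\cdot$ & $\cdot$ & F & \textbf{F} & $\cdot$\\
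6 & $\cdot$ & $\cdot$ & $\cdot$ & F & $\cdot$ & $\cdot$
\end{tabular}
\quad$\longrightarrow$\quad
\begin{tabular}{cc|c|cc|c}
\multicolumn{2}{c|}{early} & gate & \multicolumn{2}{c|}{late} & cork\\ \hline
X & F & $\cdot$ & F & F & $\cdot$\\
$\cdot$ & F & $\cdot$ & F & F & $\cdot$\\
$\cdot$ & F & $\cdot$ & F & F & $\cdot$\\
$\cdot$ & \textbf{F} & $\cdot$ & F & F & $\cdot$\\
$\cdot$ & $\cdot$ & $\cdot$ & F & \textbf{X} & $\cdot$\\
$\cdot$ & $\cdot$ & $\cdot$ & F & $\cdot$ & $\cdot$
\end{tabular}
\caption{An item whose groups of levels $1$ and $2$ have intervals $[1,6]$ and $[4,5]$. Columns are slots and dots stand for S-jobs. The base pattern is on the left, and the result of the exchange at level $2$ is on the right.}
\label{fig:exchange}
\end{figure}

We now bound the cost. There are at most $mT$ S-jobs, each of flow time $1$, and $mT\le U$ by \eqref{eq:spans} with $d=D+1$. Every F-job completes within the span of its block. By \eqref{eq:spans}, the F-jobs of one machine of level $d$ cost at most $Q^{D+1-d}\cdot 2MQ^d\lambda=U/m$, so all F-jobs cost at most $U$. By \eqref{eq:scales}, job $X_x$ has flow time at most $\lambda+2\lambda/M$ if $x\in Y$, and at most $\lambda/M$ otherwise. The X-jobs thus cost at most $(\tau+2)U$, and the total is at most $(\tau+4)U$.

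\medskip\noindent
\emph{(Lower bound.)} In an arbitrary schedule any job may run on any machine, and preemptions may occur at non-integer times. We will use only two properties of a cheap schedule. Put $\Delta=Z/(2A)$, and call a schedule \emph{orderly} if
\begin{description}
\item[(i)] every X-job and F-job completes by the end of its cork, and
\item[(ii)] in every slot $I$, of width $k$, the X-jobs and F-jobs together receive at most $k|I|+\Delta$ units of processing.
\end{description}

\begin{lemma}\label{lem:orderly}
Every schedule of cost at most $MU$ is orderly.
\end{lemma}

\begin{proof}
An X-job that violates (i) costs more than $(U/\lambda)Q\lambda=QU$. An F-job of level $d$ that violates (i) costs more than $Q^{D+1-d}Q^{d+1}\lambda=AU$. Both values exceed $MU$.

For (ii), let $t$ be the end of $I$, and let $b$ be the work remaining at time $t$ in the S-jobs released before $t$. These jobs have unit length, so at time $t+u$ at least $b-mu$ of them are unfinished. The total time that they spend in the system after $t$ is thus at least $b^2/(2m)$. Therefore
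\[
b^2\le 2mMU=Q^{D+2}\lambda=\frac{Z^2}{4Q}=\Delta^2 .
\]
The S-jobs released during $I$ have total length $(m-k)|I|$, and all but at most $\Delta$ of this work is done in $I$. This gives (ii).
\end{proof}

Say that item $x$ is \emph{postponed} in a schedule if $X_x$ completes after the end of the gate of $x$. We will show that in an orderly schedule the postponed items form a hitting set. The argument is a capacity count, which can be viewed as a cut in the flow network of \citet{H74}.

Fix an orderly schedule $\sigma$ and a request $R=R(G,B)$ of level $d$. Let $q=\lo(G)$, and let $J$ consist of $F_{q,B}$ and all jobs $F_{k,B'}$ with $k<q$. For an item $x$, define
\[
h_x=\begin{cases} q & \text{if } x\in B,\\ q-1&\text{otherwise.}\end{cases}
\]
The set $J$ has exactly $h_x$ jobs whose blocks contain $x$, one for each of the machines $1,\dots,h_x$. By the release times and property (i), no other job of $J$ can run during the segment of $x$.

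For a slot $I$, let $\gain(I)$ be the processing that $J$ receives during $I$ in $\sigma$, minus the processing that it receives during $I$ in the base pattern. The subtracted amount is $\min\{h_x,f(I)\}\,|I|$ if $I$ is a step of $x$, and it is $0$ if $I$ is a gate or a cork.

\begin{lemma}\label{lem:need}
The sum of $\gain(I)$ over all slots is at least $s_d$.
\end{lemma}

\begin{proof}
All jobs of $J$ complete by time $T$, so the sum equals their total length minus their total base length. Job $F_{q,B}$ contributes $s_d$. A negative contribution can only come from a job $F_{\hi(G'),B'}$ such that $\hi(G')<q$ and the request $R(G',B')$ exists. Then $\lo(G')<q$ as well, so $F_{\lo(G'),B'}$ is in $J$, and the two contributions cancel.
\end{proof}

The next lemma limits the gain that one item can provide. The jobs of $J$ can gain only in its narrow early steps, and they keep this gain only to the extent that $X_x$ moves into its wide late steps. Let $a(I)$ be the processing that $X_x$ receives in a slot $I$ of its segment or in its cork. Define
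\begin{align*}
\alpha_x&=\text{the sum of $|I|$ over the early steps $I$ of $x$ of width at most $h_x$},\\
\beta_x&=\text{the sum of $a(I)$ over the late steps $I$ of $x$ of width greater than $h_x$}.
\end{align*}

\begin{lemma}\label{lem:item}
The total gain in the steps of an item $x$ is at most $\min\{\alpha_x,\beta_x\}+(2D+2)\Delta$.
\end{lemma}

\begin{proof}
Consider a step $I$ of $x$, of width $k$. If $k>h_x$, then $f(I)\ge h_x$, so the base pattern gives $h_x|I|$ units to $J$. Schedule $\sigma$ cannot give more, because no job runs on two machines at once. So $\gain(I)\le0$. If $k\le h_x$, then the base pattern gives $f(I)|I|$ units, and property (ii) yields
\begin{equation}\label{eq:step}
\gain(I)\le
\begin{cases}
|I|-a(I)+\Delta & \text{if $I$ is early},\\
-a(I)+\Delta & \text{if $I$ is late}.
\end{cases}
\end{equation}
Item $x$ has at most $2D$ steps and $a(I)\ge0$, so the total gain is at most $\alpha_x+2D\Delta$.

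For the other bound, note that $a(I)\le|I|$, so the first line of \eqref{eq:step} holds for all early steps, whatever their width. The length of $X_x$ is the total length of its early steps. By (i), this job completes by the end of its cork, and by (ii), it receives at most $\Delta$ units in its gate and at most $\Delta$ in its cork. Hence
\[
\sum_{I\text{ early}}\big(|I|-a(I)\big)\le\sum_{I\text{ late}}a(I)+2\Delta .
\]
Adding the gains of the late steps cancels the terms $a(I)$ of the late steps of width at most $h_x$. The total gain is therefore at most $\beta_x+(2D+2)\Delta$.
\end{proof}

\begin{lemma}\label{lem:small}
If no item of $R$ is postponed, then $\min\{\alpha_x,\beta_x\}\le s_1+\dots+s_{d-1}$ for every item $x$.
\end{lemma}

\begin{proof}
If $x\in R$, then $X_x$ does not run in any late step, and $\beta_x=0$. So let $x\notin R$. The groups $G_d(x)$ and $G$ have the same level, so their intervals are equal or disjoint. This leaves two cases.

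Suppose that $\hi(G_d(x))<q$. For all $e\ge d$ we have $\hi(G_e(x))\le q-1\le h_x$. Thus only steps of levels below $d$ contribute to $\beta_x$, and the bound follows.

Suppose that $\lo(G_d(x))\ge q$. For all $e>d$ we have $\lo(G_e(x))>q\ge h_x$, so steps of these levels do not contribute to $\alpha_x$. A step of level $d$ could contribute only if $\lo(G_d(x))=q=h_x$, that is, only if $x\in G\cap B$. But $R$ is the only request of level $d$ that meets $G\cap B$, and $x\notin R$, so in that case $x$ has no step of level $d$. Thus only steps of levels below $d$ contribute to $\alpha_x$.
\end{proof}

\begin{lemma}\label{lem:hit}
In every orderly schedule, at least $\tau$ items are postponed.
\end{lemma}

\begin{proof}
Otherwise some request $R$, say of level $d$, has no postponed item. Consider the gains defined for this request. There are at most $(D+2)M$ gates and corks, and by (ii) each has gain at most $\Delta$. By Lemmas~\ref{lem:item} and~\ref{lem:small}, identity \eqref{eq:scales}, and the inequality $A\ge4DM$, we get
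\begin{align*}
\sum_I\gain(I)
&\le M(s_1+\dots+s_{d-1})+(3D+4)M\Delta\\
&\le s_d-Z+7DM\cdot\frac{Z}{2A}
\;\le\; s_d-\frac Z8 .
\end{align*}
This contradicts Lemma~\ref{lem:need}.
\end{proof}

To finish the proof of Theorem~\ref{thm:red}, take any schedule. If its cost exceeds $MU$, then it exceeds $\tau U$. Otherwise the schedule is orderly, by Lemma~\ref{lem:orderly}, and it postpones at least $\tau$ items, by Lemma~\ref{lem:hit}. The X-job of each of them has flow time more than $\lambda$ and so costs more than $U$. Thus $\OPT\ge\tau U$, and Theorem~\ref{thm:red} is proved.

\medskip
It remains to combine the two reductions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply the reduction of Section~\ref{sec:cover}, followed by that of this section, to a 3SAT-5 formula with $n$ variables. Here $D=L\cdot140^L$ and $M=(35n)^L$. The running time and the unary size of the output are at most
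\[
(DM)^{O(D)}=n^{2^{O(L)}}.
\]
By Theorems~\ref{thm:cover} and~\ref{thm:red}, a satisfiable formula gives $\OPT\le(\tau_0+4)U\le2\tau_0U$, while a formula that is far from satisfiable gives $\OPT\ge\tau_0UL/(8g)$. Any algorithm with ratio smaller than $L/(16g)$ distinguishes the two cases.

For (a), take a constant $L>16g\rho$. The reduction then runs in polynomial time.

For (b), take $L=\lceil\log_2\log_2 n\rceil$. The running time and the output size are then at most $2^{(\log n)^{O(1)}}$. In particular, $\log\log N\le c'L$ for some constant $c'$. If $c<1/(16gc')$, then a polynomial-time algorithm with ratio $c\log\log N$ distinguishes the two cases in time $2^{(\log n)^{O(1)}}$.
\end{proof}

Lemma~\ref{lem:hit} does not refer to the objective function, so the result extends to other objectives. The \emph{delay} of job $j$ is $C_j-r_j-p_j$. If $j$ has a due date, its \emph{tardiness} $T_j$ is the amount by which $C_j$ exceeds the due date, or $0$ if $j$ is on time.

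\begin{corollary}
Both parts of Theorem~\ref{thm:main} also hold for minimizing the total weighted delay, and for the unweighted problem $P|\pmtn,r_j|\sum T_j$.
\end{corollary}

\begin{proof}
The weighted flow time is the weighted delay plus the constant $\sum w_jp_j$. So a schedule that is $\rho$-approximate for the delay is also $\rho$-approximate for the flow time.

For tardiness we use the same jobs without their weights. An S-job is due one unit after its release, $X_x$ is due at the start of the gate of $x$, and $F_{k,B}$ is due at the end of the span of $B$. In the schedule built from a minimum hitting set $Y$, only jobs $X_x$ with $x\in Y$ can be tardy. The total tardiness is thus at most $\tau(\lambda+\lambda/M)\le(\tau+1)\lambda$.

Conversely, any schedule with total tardiness at most $M\lambda$ is orderly. Property (i) holds because every cork is longer than $M\lambda$. For (ii), all S-jobs released before the end $t$ of a slot are due by time $t$. The argument of Lemma~\ref{lem:orderly} therefore gives $b^2\le2mM\lambda\le\Delta^2$. By Lemma~\ref{lem:hit}, such a schedule has at least $\tau$ jobs of tardiness more than $\lambda$. The optimum thus lies between $\tau\lambda$ and $(\tau+1)\lambda$, and the proof of Theorem~\ref{thm:main} applies with $\lambda$ in place of $U$.
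\end{proof}

For each fixed $\rho$, the instances in Theorem~\ref{thm:main}(a) use only a constant number of distinct weights, but the ratios between these weights grow with the input, and so does $m$. The proof gives no lower bound for flow time with unit weights, or for a fixed number of machines.

\end{document}
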